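# Tight Compatibility Bounds for Max and Sum Objectives in Committee Selection and $k$-Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing $k$ facilities in a metric space when every client uses all of them. A client pays the sum or the maximum of its distances, and the overall cost is the sum or the maximum of these payments. Han and Anshelevich showed that the four resulting objectives can be approximated simultaneously within a factor of 3, and that Sum-Sum and Max-Sum can be approximated simultaneously within $1+\sqrt{5/3}\approx 2.29$ when $k\ge3$. We determine the best possible factor for this pair for every $k$. It equals $(3p-1+\sqrt{p^2+6p+1})/(2p)$ with $p=\lceil k/2\rceil$, and it decreases to 2. We also find, for every set of these objectives, the best factor that holds for all $k$. In particular, this factor is $\sqrt3$ for Max-Max and Max-Sum, $(4\sqrt{11}-1)/7$ for Sum-Sum and Sum-Max, and $1+\sqrt2$ for Sum-Sum and Max-Max. For Sum-Max and Max-Sum it is 3.

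## 1 Introduction

Suppose that a town builds several different public services, or that voters elect a committee and care about each of its members. In both situations a person's cost depends on all of the chosen locations. It may be their total distance or the distance to the farthest one, and the planner may care about the average person or the worst-off person. These choices lead to different optimal solutions, so it is useful to know how close one solution can come to several optima.

We work in the model of Han and Anshelevich [1]. There is a set $\mathcal C$ of $n$ clients and a finite multiset $\mathcal F$ of facilities in a metric space with distance $d$. Copies of a location count as different facilities. A *solution* is a set of $k$ facilities.

**Definition 1.1.** The objectives Sum-Sum, Max-Sum, Sum-Max and Max-Max are

$$\mathrm{SS}(A)=\sum_{i\in\mathcal C}\sum_{a\in A}d(i,a),\qquad \mathrm{MS}(A)=\max_{i\in\mathcal C}\sum_{a\in A}d(i,a),$$

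$$\mathrm{SM}(A)=\sum_{i\in\mathcal C}\max_{a\in A}d(i,a),\qquad \mathrm{MM}(A)=\max_{i\in\mathcal C}\max_{a\in A}d(i,a).$$

**Definition 1.2.** A solution is a *simultaneous $\alpha$-approximation* for a set $\mathcal O$ of objectives if its cost is at most $\alpha$ times the optimum for each objective in $\mathcal O$. We write $\rho_k(\mathcal O)$ for the least $\alpha$ such that every instance with solution size $k$ has such a solution.

### 1.1 Our Contributions

Table 1 lists the results. All of the upper bounds hold for every $k$ and every metric space. The last column says whether the matching lower bound holds for each $k$ or only in the limit.

| Objectives | Bounds from [1] | Tight bound | Tight for |
|---|---|---|---|
| SS, MS | $[2.215,\,2.291]$, worst case over $k\ge3$ | $2+\sigma_{\lceil k/2\rceil}$ | every $k$ |
| SS, MM | $[1+\sqrt2,\,3]$ | $1+\sqrt2$ | every $k$ |
| MM, MS | $[\sqrt2,\,2]$ | $\sqrt3$ | $k\to\infty$ |
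| SS, SM | $[\sqrt2,\,3]$ | $(4\sqrt{11}-1)/7\approx1.752$ | $k\to\infty$ |
| SM, MM | $1+\sqrt2$ | already settled in [1] | every $k$ |
| SS, MS, MM | $[1+\sqrt2,\,3]$ | $1+\sqrt2$ | every $k$ |
| SS, SM, MM | $[1+\sqrt2,\,3]$ | $\tau\approx2.486$ | $k\to\infty$ |
| any set containing SM and MS | $[1+\sqrt2,\,3]$ | $3$ | $k\to\infty$ |

*Table 1. Here $\sigma_p$ is the positive root of $p\sigma^2+(p+1)\sigma=1$, and $\tau$ is the real root of $\tau^3=2\tau^2+3$. The second column gives the known range for the worst case over $k$.*

**Sum-Sum and Max-Sum.** Our main result, proved in Section 4.1, is that

$$\rho_k(\mathrm{SS},\mathrm{MS})=2+\sigma_p=\frac{3p-1+\sqrt{p^2+6p+1}}{2p},\qquad p=\lceil k/2\rceil .$$

This is $1+\sqrt2$ for $k=1,2$, then $(5+\sqrt{17})/4$ for $k=3,4$, then $(4+\sqrt7)/3$ for $k=5,6$. In general it is $2+2/k+O(1/k^2)$. It is below the bound $1+\sqrt{5/3}$ of [1] for every $k\ge3$. A lower bound of $(4+\sqrt7)/3$ is stated in [1] for $k\ge3$ and proved with an instance that has $k=3$. Our formula shows that this lower bound does not hold for any fixed $k\ge7$.

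**The other pairs.** We close the four remaining gaps for the worst case over $k$. For three pairs, the solution keeps those members of one optimum that pass a threshold and fills the other places from the second optimum. For Sum-Max and Max-Sum we show that the factor 3 of [1] is optimal.

**Three objectives.** Only two sets of more than two objectives avoid the pair Sum-Max and Max-Sum. We settle both in Section 5.

### 1.2 Related Work

Han, Jerrett and Anshelevich [2] studied simultaneous approximation for one facility and proved the tight factor $1+\sqrt2$ for the sum and the maximum of the distances. Han and Anshelevich [1] extended this to $k$ facilities and obtained the bounds in Table 1. They also proved a bound of $\sqrt k$ for the pairs (MM, MS) and (SS, SM), so our upper bounds for these two pairs are improvements when $k\ge4$.

The idea of combining parts of two optimal solutions, ranked by their average distance to the clients, comes from [1]. That paper takes about half from each optimum. We search along a whole sequence of exchanges, and use a separate estimate when few exchanges remain. Averaging the triangle inequality over clients, as in Lemma 2.1, is also used in [1, 2].

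More recently, Gruszecki and Anshelevich [3] studied populations that mix sum-type and max-type clients. Their results imply that the Sum-Sum optimum is a $(3-2/k)$-approximation for Sum-Max when $k\ge2$. Lotfi and Voudouris [4] give simultaneous guarantees for truthful mechanisms that place two facilities on a line. If clients use only their nearest facility, no constant simultaneous factor exists for the sum and the maximum [5].

Several of our lower bounds encode a set system by distances 1 and 3. This device is familiar from hardness proofs for facility location, such as that of Guha and Khuller [6].

## 2 Average Distances and Partial Solutions

Throughout, $S,T,U,W$ denote optimal solutions for SS, MS, SM, MM, respectively. If one of the optimal values is zero, then the corresponding solution has cost zero under all four objectives. We therefore assume that the optimal values are positive, and rescale distances when convenient.

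For a point $x$ and a set $A$ of facilities, let

$$m(x)=\frac1n\sum_{j\in\mathcal C}d(j,x),\qquad m(A)=\sum_{a\in A}m(a),\qquad d(i,A)=\sum_{a\in A}d(i,a).$$

Thus $\mathrm{SS}(A)=n\cdot m(A)$ and $m(A)\le \mathrm{MS}(A)$. Let $\Delta$ be the largest distance between two clients.

**Lemma 2.1.** *For every client $i$ and facility $a$,*

$$d(i,a)\le m(i)+m(a)\qquad\text{and}\qquad m(i)\le d(i,a)+m(a).$$

*Moreover, $m(i)\le\Delta\le 2\,\mathrm{MS}(T)/k\le 2\,\mathrm{MM}(W)$.*

*Proof.* Average $d(i,a)\le d(i,j)+d(j,a)$ and $d(i,j)\le d(i,a)+d(j,a)$ over the clients $j$. Summing the second of these over $a\in T$ instead gives $k\,d(i,j)\le2\,\mathrm{MS}(T)$. Finally, $\mathrm{MS}(T)\le\mathrm{MS}(W)\le k\,\mathrm{MM}(W)$. ∎

Let $B$ be a set of at most $k$ facilities and let $X$ be a solution. To *complete $B$ from $X$* means to add any $k-|B|$ members of $X\setminus B$. This is always possible, since $|X|=k$.

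**Lemma 2.2.** *Let $\alpha\ge1$, and let $X$ be a solution with $m(a)\le1$ for all $a\in X$. Completing $B=\{b\in S: m(b)\le1/\alpha\}$ from $X$ gives an $\alpha$-approximation for Sum-Sum.*

*Proof.* The resulting solution $A$ has $m(A)\le m(B)+|S\setminus B|\le m(B)+\alpha\, m(S\setminus B)\le\alpha\, m(S)$. ∎

### 2.1 Constructing Instances

We often specify only the distances between clients and facilities. The following standard fact justifies this.

**Lemma 2.3.** *Positive client–facility distances extend to a metric if*

$$|d(i,a)-d(j,a)|\le d(i,b)+d(j,b)\quad\text{for all clients } i,j \text{ and facilities } a,b. \tag{1}$$

*In particular, they extend if all are at least $x>0$ and the distances to any one facility differ by at most $2x$.*

*Proof.* Use shortest paths in the weighted complete bipartite graph. By (1), three consecutive edges can be replaced by a single edge without making a path longer. Hence each edge is a shortest path between its ends. ∎

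Three lower bounds use the same component. In them $k$ is large, $\ell=\lceil k^{2/3}\rceil$, and $o(1)$ refers to $k\to\infty$.

**Definition 2.1.** A *subset gadget of scale $x$* consists of a set $B$ of $k-1$ facilities and a set $Q$ of clients, one for each $\ell$-element set $R\subseteq B$. The client for $R$ is at distance $3x$ from the members of $R$ and at distance $x$ from the other members of $B$.

**Lemma 2.4.** *Each $b\in B$ has average distance $(1+o(1))x$ to $Q$, and each $i\in Q$ has $d(i,B)=(1+o(1))xk$. If a solution contains at least $\ell$ members of $B$, then a $1-o(1)$ fraction of $Q$ is at distance $3x$ from one of them.*

*Proof.* The first two quantities are $x(1+2\ell/(k-1))$ and $x(k-1+2\ell)$. A uniformly random $\ell$-element subset of $B$ misses $\ell$ given members with probability at most $(1-\ell/(k-1))^{\ell}\le e^{-k^{1/3}}$. ∎

## 3 The Factor 3 Is Optimal

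By Theorem 3.4 of [1], the Sum-Sum optimum is a simultaneous 3-approximation for all four objectives. No other choice of solution gives a smaller constant, even for two of them.

**Theorem 3.1.** *If $\mathcal O$ contains Sum-Max and Max-Sum, then $\rho_k(\mathcal O)\to3$ as $k\to\infty$.*

*Proof.* Take a subset gadget $(B,Q)$ of scale 1. Add a set $F$ of $k$ facilities at distance 1 from all of $Q$. Add one client $i^*$ at distance 1 from each member of $B$ and at distance 3 from each member of $F$. Lemma 2.3 applies with $x=1$.

We have $\mathrm{SM}(F)=(1+o(1))n$. The solution consisting of $B$ and one member of $F$ has Max-Sum cost $(1+o(1))k$.

If a solution contains at least $\ell$ members of $B$, its Sum-Max cost is at least $(3-o(1))n$ by Lemma 2.4. Otherwise $i^*$ pays a total of at least $3(k-\ell)=(3-o(1))k$. ∎

## 4 Tight Bounds for Pairs of Objectives

### 4.1 Sum-Sum and Max-Sum

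Let $p=\lceil k/2\rceil$ and $\sigma=\sigma_p$. Then $0<\sigma<1$, and the equation defining $\sigma$ can be written as

$$\sigma(1+\sigma)=\frac{1-\sigma}{p}. \tag{2}$$

We move from $S$ to $T$ by single exchanges, starting with those that raise Sum-Sum the least, and go as far as the Sum-Sum budget allows. If Max-Sum were still too large, each remaining exchange would have to be expensive, so few could remain. The solution would then share most of its members with $T$, and this gives a second bound on Max-Sum.

**Theorem 4.1.** *For every $k$, some solution contained in $S\cup T$ is a simultaneous $(2+\sigma)$-approximation for Sum-Sum and Max-Sum.*

*Proof.* Scale so that $\mathrm{MS}(T)=1$. Then $m(T)\le1$. Put $s=m(S)$. Write $T\setminus S=\{a_1,\dots,a_{k'}\}$ and $S\setminus T=\{b_1,\dots,b_{k'}\}$, ordered so that

$$m(a_1)\le\dots\le m(a_{k'}),\qquad m(b_1)\ge\dots\ge m(b_{k'}).$$

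The differences $\delta_r=m(a_r)-m(b_r)$ are then nondecreasing in $r$. For $0\le j\le k'$ define

$$A_j=(S\cap T)\cup\{a_1,\dots,a_j\}\cup\{b_{j+1},\dots,b_{k'}\}.$$

Let $j$ be the largest index with $m(A_j)\le(2+\sigma)s$. It exists because $A_0=S$. It remains to show that $\mathrm{MS}(A_j)\le2+\sigma$. If $j=k'$, then $A_j=T$ and this is clear. So assume that $j<k'$, and suppose for a contradiction that some client $i$ has $d(i,A_j)>2+\sigma$.

Set

$$N=k'-j,\qquad K=A_j\cap T,\qquad u=m(K),\qquad z=\sum_{r>j}m(b_r).$$

Then $m(A_j)=u+z$, $z\le s$, and $\sum_{r>j}m(a_r)=m(T)-u\le1-u$.

By Lemma 2.1, $d(i,b_r)\le d(i,a_r)+m(a_r)+m(b_r)$. Summing over $r>j$ and adding $d(i,K)$ gives

$$2+\sigma<d(i,A_j)\le d(i,T)+(1-u)+z\le 2-u+z .$$

Therefore

$$z>u+\sigma. \tag{3}$$

In particular, $s>\sigma$ and $u+z<2z-\sigma\le2s-\sigma$. By the maximality of $j$ and by (2),

$$\delta_{j+1}=m(A_{j+1})-m(A_j)>(2+\sigma)s-(2s-\sigma)=\sigma(1+s)>\frac{1-\sigma}{p}.$$

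Each later difference is at least as large, so

$$1-u-z\ \ge\ \sum_{r>j}\delta_r\ >\ \frac Np(1-\sigma). \tag{4}$$

By (3), the left side of (4) is less than $1-\sigma$. Hence $N\le p-1$. Since $k\ge2p-1$, it follows that $|K|=k-N\ge p$.

Now average $m(i)\le d(i,a)+m(a)$ over $a\in K$. As $K\subseteq T$, we have $d(i,K)\le1$, and so $m(i)\le(1+u)/p$. Using $d(i,b_r)\le m(i)+m(b_r)$, then $N<p$, and then (4), we obtain

$$
\begin{aligned}
d(i,A_j)&\le d(i,K)+N\,m(i)+z\\
&\le 1+\frac Np+u+z\\
&<2+\frac Np-\frac Np(1-\sigma)\\
&<2+\sigma .
\end{aligned}
$$

This contradicts the choice of $i$. ∎

The next instance shows that the bound is exact. For $k=2$ it is the example given in [1].

**Theorem 4.2.** *For every $k$, $\rho_k(\mathrm{SS},\mathrm{MS})\ge2+\sigma$, even on a line.*

*Proof.* Place clients and facilities on the real line as follows.

| Position | $-\sigma/p$ | $0$ | $1/p$ | $2/k$ |
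|---|---|---|---|---|
| Facilities | $p$ | $k-p$ | $p$ | none |
| Clients | none | $n-1$ | none | $1$ |

Note that $1/p\le2/k$. Let $X$ consist of the facilities at $0$ and $1/p$, and let $Y$ consist of those at $-\sigma/p$ and $0$. Under $X$, a client at $0$ pays 1, and the last client pays $k\cdot\frac2k-1=1$. Under $Y$ they pay $\sigma$ and $2+\sigma$, respectively. Thus $Y$ has ratio at least $2+\sigma$ for Max-Sum.

Every solution other than $Y$ contains a facility at $1/p$, and at least $p-1$ further facilities that are not at $0$. A client at $0$ then pays at least

$$\frac{1+(p-1)\sigma}{p}=\sigma(2+\sigma),$$

where the equality follows from (2). Since $\mathrm{SS}(Y)=n\sigma+2$, the ratio for Sum-Sum is at least $(n-1)\sigma(2+\sigma)/(n\sigma+2)$. This tends to $2+\sigma$ as $n\to\infty$. ∎

### 4.2 Sum-Sum and Max-Max

**Theorem 4.3.** *For every $k$, $\rho_k(\mathrm{SS},\mathrm{MM})=1+\sqrt2$. A solution with this guarantee can be found in polynomial time.*

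*Proof.* Let $\alpha=1+\sqrt2$ and $\theta=1/\alpha=\alpha-2$. Scale so that $\mathrm{MM}(W)=1$, and complete $B=\{b\in S:m(b)\le\theta\}$ from $W$. Lemma 2.2 gives the bound for Sum-Sum. By Lemma 2.1, each member of $B$ is within $2+\theta=\alpha$ of every client, which gives the bound for Max-Max. Both $S$ and $W$ are found by sorting the facilities, by average and by maximum distance to the clients.

For the lower bound we use the instance of [1, Section 4.2]. On a line, put $n-1$ clients at $0$, one client at $2$, $k$ facilities at $1$, and $k$ facilities at $-\theta$. A solution that uses the position $-\theta$ has ratio $\alpha$ for Max-Max. The only other solution has ratio at least $n/(n\theta+2)$ for Sum-Sum, and this tends to $\alpha$. ∎

### 4.3 Max-Max and Max-Sum

If the Max-Sum optimum is small, the clients are close to each other. A facility that is far from one client is then far from all of them, and little is lost by replacing it.

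**Theorem 4.4.** *For every $k$, $\sqrt{3k/(k+2)}\le\rho_k(\mathrm{MM},\mathrm{MS})\le\sqrt3$.*

*Proof.* Scale so that $\mathrm{MM}(W)=1$, and let $c=\mathrm{MS}(T)/k$. If $c\ge1/\sqrt3$, then $\mathrm{MS}(W)\le k\le\sqrt3\,\mathrm{MS}(T)$, and we choose $W$.

Otherwise, remove from $T$ every facility whose distance to some client exceeds $\sqrt3$, and complete what remains from $W$. The result has Max-Max cost at most $\sqrt3$. Since $\Delta\le2c$, each removed facility was at distance more than $\sqrt3-2c>1/\sqrt3$ from every client. Each added facility is within distance 1 of every client. So no client's total grows by a factor of more than $\sqrt3$.

For the lower bound, take clients $1,\dots,k$ and facilities $b_1,\dots,b_k$, with $d(i,b_i)=3$ and $d(i,b_j)=1$ for $j\ne i$. Add $k$ facilities at distance $y=\sqrt{3(k+2)/k}$ from every client. All distances lie in $[1,3]$, so Lemma 2.3 applies. A solution containing some $b_j$ has ratio at least $3/y$ for Max-Max. The only other solution has ratio at least $ky/(k+2)$ for Max-Sum. Both quantities equal $\sqrt{3k/(k+2)}$. ∎

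### 4.4 Sum-Sum and Sum-Max

Here we must bound the farthest distance to a union of two sets of facilities. We split the clients according to which set contains their farthest facility. The following lemma handles one side of the split, and is used again in Section 5.

Let $B$ be a nonempty set of facilities with $m(b)\le\theta$ for all $b\in B$, and let $h(i)=\max_{b\in B}d(i,b)$. Partition the clients into $P$ and $Q\neq\emptyset$, and put $\lambda=|P|/n$ and $\mu=|Q|/n$. For a function $f$ on the clients, write

$$f_P=\frac1n\sum_{i\in P}f(i),\qquad f_Q=\frac1n\sum_{i\in Q}f(i).$$

For each $i\in Q$ fix $b_i\in B$ attaining $h(i)$. For every client $j$, define

$$x(j)=\frac1{|Q|}\sum_{i\in Q}d(j,b_i),\qquad \eta=\min_{j'\in\mathcal C}x(j'),\qquad \xi(j)=x(j)-\eta\ge0 .$$

**Lemma 4.5.** *With this notation,*

$$\text{(a) }\ \eta+\xi_P+\xi_Q\le\theta,\qquad \text{(b) }\ h_Q\le3\mu\eta+\xi_Q,\qquad \text{(c) }\ h_Q\le\mu(\Delta+\eta).$$

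*Proof.* The left side of (a) is the average of $x$ over all clients, which equals the average of $m(b_i)$ over $i\in Q$.

Fix a client $j$ with $x(j)=\eta$. For $i,i'\in Q$ we have

$$h(i)\le d(i,b_{i'})+d(j,b_{i'})+d(j,b_i).$$

Averaging over $i'$ gives $h(i)\le x(i)+\eta+d(j,b_i)$. Summing over $i\in Q$ and dividing by $n$ gives $h_Q\le x_Q+2\mu\eta$, which is (b). Part (c) follows in the same way from $h(i)\le\Delta+d(j,b_i)$. ∎

For the rest of this subsection, let $\gamma=(4\sqrt{11}-1)/7$ and $\theta=1/\gamma\approx0.5707$. Then $25\theta^2-2\theta=7$, or equivalently

$$3\theta+\frac{(1-\theta)^2}{8\theta}=\gamma. \tag{5}$$

**Theorem 4.6.** *For every $k$, there is a simultaneous $\gamma$-approximation for Sum-Sum and Sum-Max, all of whose members $a$ satisfy $m(a)\le\mathrm{SM}(U)/n$.*

*Proof.* Scale so that $\mathrm{SM}(U)=n$. Then $g(i)=\max_{a\in U}d(i,a)$ has average 1, and $m(a)\le1$ for all $a\in U$. Let $A$ be a completion of $B=\{b\in S:m(b)\le\theta\}$ from $U$. The claim about its members is immediate, and Lemma 2.2 gives the bound for Sum-Sum.

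If $B$ is empty, then $A=U$ and we are done. Otherwise, define $h$ as above, let $Q=\{i:h(i)>g(i)\}$, and let $P$ be its complement. Then

$$\mathrm{SM}(A)/n\le g_P+h_Q .$$

The right side is 1 if $Q$ is empty, so assume that it is not.

First suppose that $\lambda>3/5$, so that $3\mu<6/5$. By Lemma 4.5(a) and (b),

$$g_P+h_Q\le1+\tfrac65\theta<1.69<\gamma.$$

Now suppose that $\lambda\le3/5$. Take $i\in P$ and $j\in Q$, and let $a\in U$ attain $g(i)$. For every $b\in B$,

$$g(i)\le d(i,b)+d(j,b)+d(j,a)\le d(i,b)+d(j,b)+g(j).$$

Averaging over $b=b_{i'}$ with $i'\in Q$ gives $g(i)\le x(i)+x(j)+g(j)$. Summing over $i\in P$ and $j\in Q$ and dividing by $n^2$ gives

$$\mu g_P\le\mu x_P+\lambda x_Q+\lambda g_Q.$$

Add $\lambda g_P$ to both sides and use $g_P+g_Q=1$ to get

$$g_P\le\lambda+2\lambda\mu\eta+\mu\xi_P+\lambda\xi_Q .$$

Together with Lemma 4.5(b), this yields

$$g_P+h_Q\le\lambda+(3-\lambda-2\lambda^2)\,\eta+\mu\,\xi_P+(1+\lambda)\,\xi_Q .$$

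Since $\lambda^2+\lambda\le1$, the coefficient of $\eta$ is the largest of the three. Lemma 4.5(a) and equation (5) now give

$$g_P+h_Q\le 3\theta+(1-\theta)\lambda-2\theta\lambda^2\le3\theta+\frac{(1-\theta)^2}{8\theta}=\gamma. \qquad ∎$$

**Theorem 4.7.** *$\rho_k(\mathrm{SS},\mathrm{SM})\to\gamma$ as $k\to\infty$.*

*Proof.* Take a subset gadget $(B,Q)$ of scale $\theta$ and a set $F$ of $k$ further facilities. Add a set $P$ of clients forming a $\lambda+o(1)$ fraction of all clients, where $\lambda=(1-\theta)/(4\theta)$. The distances are as follows.

| | Members of $B$ | Members of $F$ |
|---|---|---|
| Clients in $Q$ | $\theta$ or $3\theta$ | $(1+\theta)/2$ |
| Clients in $P$ | $\theta$ | $(1+5\theta)/2$ |

Lemma 2.3 applies with $x=\theta$. Each $a\in F$ has $m(a)=(1+\theta)/2+2\theta\lambda+o(1)=1+o(1)$. So the Sum-Max optimum is at most $(1+o(1))n$. Choosing $B$ and one member of $F$ shows that the Sum-Sum optimum is at most $(\theta+o(1))kn$.

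A solution with fewer than $\ell$ members of $B$ has Sum-Sum cost at least $(1-o(1))kn$, and hence ratio at least $\gamma-o(1)$.

Now consider a solution $A$ with at least $\ell$ members of $B$. It also contains a member of $F$, because $|B|=k-1$. By Lemma 2.4 and (5),

$$\frac{\mathrm{SM}(A)}n\ge\lambda\,\frac{1+5\theta}2+3\theta(1-\lambda)-o(1)=3\theta+\frac{\lambda(1-\theta)}2-o(1)=\gamma-o(1).$$

Theorem 4.6 gives the matching upper bound. ∎

## 5 Tight Bounds for Three Objectives

### 5.1 Sum-Sum, Max-Sum and Max-Max

Adding Max-Sum to the pair of Theorem 4.3 does not change the factor.

**Theorem 5.1.** *For every $k$, $\rho_k(\mathrm{SS},\mathrm{MS},\mathrm{MM})=1+\sqrt2$.*

*Proof.* Theorem 4.3 gives the lower bound. It also gives the upper bound for $k=1$, where MS and MM coincide. So let $k\ge2$, $\alpha=1+\sqrt2$ and $\theta=\sqrt2-1$. Scale so that $\mathrm{MM}(W)=1$, and put $c=\mathrm{MS}(T)/k$ and $s=m(S)/k$. Then $s\le c\le1$.

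*Case 1: $c\le1/\sqrt2$.* Start with the solution of Theorem 4.1, whose ratio is at most $2+\sigma_1=\alpha$. Remove each facility that is farther than $\alpha$ from some client, and complete from $W$. The Max-Max cost is now at most $\alpha$. Each removed facility was farther than $\alpha-2c\ge1$ from every client, so no client's total has increased.

In the other two cases we complete a subset of $B=\{b\in S:m(b)\le\theta\}$ from $W$. By Lemma 2.1, every client $i$ and every $b\in B$ satisfy $d(i,b)\le2c+m(b)\le\alpha$. So the bound for Max-Max holds.

*Case 2: $c>1/\sqrt2$ and $s\le\theta c$.* Complete $B$ itself. Lemma 2.2 gives the bound for Sum-Sum. Each added facility is within $1\le2c$ of every client, so the Max-Sum cost is at most $2ck+m(S)\le\alpha ck$.

*Case 3: $c>1/\sqrt2$ and $s>\theta c$.* Let $t=\min(|B|,\lceil k/2\rceil)$, and let $A$ be a completion of the $t$ members of $S$ with the smallest values of $m$. Since $t/k\le2/3$ and $2c+\theta\ge1$,

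$$\frac{\mathrm{MS}(A)}k\le\frac23(2c+\theta)+\frac13\le\alpha c .$$

The last step holds because $(2\theta+1)/3<0.61$ and $(\alpha-4/3)c>0.76$.

If $t=|B|$, Lemma 2.2 gives the bound for Sum-Sum. Otherwise $t\ge k/2$, and

$$\frac{m(A)}k\le\frac tk\,s+1-\frac tk\le\frac{1+s}2\le\alpha s,$$

because $(2\alpha-1)s>(2\alpha-1)\theta/\sqrt2>1$. ∎

### 5.2 Sum-Sum, Sum-Max and Max-Max

Each pair in this set has factor at most $1+\sqrt2$, but the three together need more. Let $\tau$ be the real root of $\tau^3=2\tau^2+3$, and let $\theta=1/\tau$. Since $1+\sqrt2<\tau<5/2$,

$$2/5<\theta<\tau-2,\qquad 3\theta=\tau(\tau-2). \tag{6}$$

**Theorem 5.2.** *For every $k$, $\rho_k(\mathrm{SS},\mathrm{SM},\mathrm{MM})\le\tau$.*

*Proof.* Scale so that $\mathrm{MM}(W)=1$, and let $G=\mathrm{SM}(U)/n$. If $G\le\tau-2$, take the solution of Theorem 4.6. By Lemma 2.1, its Max-Max cost is at most $2+G\le\tau$.

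Otherwise, let $A$ be a completion of $B=\{b\in S:m(b)\le\theta\}$ from $W$. Lemma 2.2 gives the bound for Sum-Sum, and $\mathrm{MM}(A)\le2+\theta\le\tau$. By (6) we have $3\theta<\tau G$, so it suffices to show that $\mathrm{SM}(A)/n\le3\theta$.

Let $Q$ be the set of clients that are farther than 1 from some member of $B$. If $Q$ is empty, then $\mathrm{SM}(A)/n\le1<3\theta$. Otherwise, in the notation of Lemma 4.5, $\mathrm{SM}(A)/n\le1-\mu+h_Q$. Moreover, $0\le\eta\le\theta$ and

$$h_Q\le\theta+(3\mu-1)\eta,\qquad h_Q\le\mu(2+\eta). \tag{7}$$

We distinguish three ranges of $\mu$, using $\theta>2/5$ in each.

- If $\mu\ge1/3$, the first bound in (7) gives $1-\mu+h_Q\le1-\mu+3\mu\theta\le3\theta$.
- If $1/5\le\mu<1/3$, the same bound gives $1-\mu+h_Q\le4/5+\theta\le3\theta$.
- If $\mu<1/5$, averaging the two bounds gives $h_Q\le\theta/2+\mu+(4\mu-1)\eta/2\le\theta/2+\mu$. Hence $1-\mu+h_Q\le1+\theta/2\le3\theta$. ∎

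**Theorem 5.3.** *$\rho_k(\mathrm{SS},\mathrm{SM},\mathrm{MM})\to\tau$ as $k\to\infty$.*

*Proof.* Take a subset gadget $(B,Q)$ of scale $\theta$, one more client $i^*$, and two sets $F$ and $F'$ of $k$ facilities each. The distances are as follows.

| | Members of $B$ | Members of $F$ | Members of $F'$ |
|---|---|---|---|
| Clients in $Q$ | $\theta$ or $3\theta$ | $\tau-2$ | $1$ |
| Client $i^*$ | $2$ | $\tau$ | $1$ |

For two clients of $Q$, the left side of (1) is at most $2\theta$ and the right side is at least $2\theta$. For $i^*$ and a client of $Q$, the same holds with 2 in place of $2\theta$. So these distances extend to a metric.

The solution $F'$ has Max-Max cost 1, and $F$ has Sum-Max cost $(\tau-2+o(1))n$. The set $B$ with one more facility has Sum-Sum cost $(\theta+o(1))kn$.

A solution that meets $F$ has Max-Max cost $\tau$. A solution with at least $\ell$ members of $B$ has Sum-Max cost at least $(3\theta-o(1))n$, and hence ratio at least $\tau-o(1)$ by (6). Every other solution has more than $k-\ell$ members of $F'$, so its ratio for Sum-Sum is at least $1/\theta-o(1)=\tau-o(1)$. Theorem 5.2 gives the matching upper bound. ∎

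## 6 Conclusion

We determined the exact compatibility of Sum-Sum and Max-Sum for every committee size. Together with the bounds from [1] that were already tight, our results also give the best factor valid for all $k$ for every set of the four objectives.

Two questions remain. For the rows of Table 1 marked $k\to\infty$, we do not know the exact factor for general fixed $k$. Also, except in Theorem 4.3, our constructions take an optimal solution for Max-Sum or Sum-Max as input. They run in polynomial time once it is given, but we have not shown that the same factors can be reached efficiently without it.

## References

[1] Y. Han and E. Anshelevich. Compatibility of max and sum objectives for committee selection and $k$-facility location. arXiv:2507.17063, 2025.

[2] Y. Han, C. Jerrett and E. Anshelevich. Optimizing multiple simultaneous objectives for voting and facility location. *AAAI*, 2023. arXiv:2212.03467.

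[3] Y. Gruszecki and E. Anshelevich. Strategyproof facility location and committee selection with mixed max and sum agent types. arXiv:2606.26074, 2026.

[4] M. Lotfi and A. A. Voudouris. On truthful constrained heterogeneous facility location with max-variant cost. *Operations Research Letters* 52:107060, 2024.

[5] S. Alamdari and D. Shmoys. A bicriteria approximation algorithm for the $k$-center and $k$-median problems. *WAOA*, 2017.

[6] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms* 31(1):228–248, 1999.
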